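\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbf{C}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\lmin}{\lambda_{\min}}
\begin{document}

\title{The Smallest Eigenvalue of the Maximal Solution of the Nonlinear Matrix Equation $X+A^{*}\overline{X}^{-1}A=I$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how close to singular the maximal positive definite solution $X_+$ of $X+A^{*}\overline{X}^{-1}A=I$ can be. It is known that $X_+\geq\frac12I$ if $\|A\|\leq\frac12$. Let $\ell$ be the infimum of the smallest eigenvalue of $X_+$ over all solvable equations of order $n\geq2$ with $\|A\|\leq\frac12+\varepsilon$. It is shown that $\ell>0$ if and only if $1+2\varepsilon<\sec\frac{\pi}{n+1}$, and the leading term of $\ell$ at this threshold is found. For $1+2\varepsilon\leq\sec\frac{\pi}{n+2}$, the quantity $\log\frac1{2\ell}$ lies between two absolute positive multiples of $n^2\sqrt\varepsilon$. Moreover, $\log\frac1\ell\sim\frac2\pi n^2\sqrt\varepsilon$ when $n^4\varepsilon\to\infty$ and $n^2\varepsilon\to0$. Thus a lower bound independent of $n$ survives only for $\varepsilon=O(n^{-4})$. The examples are real and explicit, and the same results hold for $X+A^{*}X^{-1}A=I$.
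\end{abstract}

\section{Introduction}

The equation $X+A^{*}X^{-1}A=I$ arises in ladder networks, filtering and control, and its positive definite solutions are well understood (see \cite{amt,err,gl} and the references therein). Zhou, Cai and Lam \cite{zcl} studied the conjugate equation $X+A^{*}\overline X^{-1}A=I$ by converting it into a real equation of the former type and of twice the order. They proved that a positive definite solution exists if $\|A\|\leq\frac12$, that it can exist only if $\|A\|<1$, and that a solvable equation has a maximal solution $X_+$. Further reductions and iterative methods can be found in \cite{chiang,lzl}.

Two types of lower bounds for $X_+$ are relevant here. The first is $X_+\geq\frac12I$ for $\|A\|\leq\frac12$ (see \cite{xu} and \cite[Lemma 2.1]{has}; the real form in \cite{zcl} carries it over to the conjugate equation). The second is the increasing sequence of bounds in \cite[Theorem 3]{zcl}, which starts with $X>\overline{AA^{*}}$. These need no restriction on $\|A\|$, but they are singular whenever $A$ is. The question matters because $\|X_+^{-1}\|$ enters the perturbation bounds for equations of this kind \cite{has}. We are not aware of an earlier bound on $\|X_+^{-1}\|$ in terms of $\|A\|$ and the order $n$ that applies beyond $\|A\|=\frac12$, for either equation.

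In the present paper we determine how far such a bound extends into the gap $\frac12<\|A\|<1$. For $n\geq2$, let $\ell_n(\theta)$ be the infimum of $\lmin(X_+)$ over all solvable conjugate equations with $\|A\|\leq1/(2\cos\theta)$. We prove that, with an absolute constant $c>0$,
\begin{align*}
\tfrac12e^{-11n^2\theta}\leq\ell_n(\theta)&\leq\tfrac12e^{-cn^2\theta}
 &&\text{for }0<\theta\leq\tfrac{\pi}{n+2},\\
-\log\ell_n(\theta)&\sim n^2\theta/\pi
 &&\text{as }n^2\theta\to\infty,\ n\theta\to0,\\
\ell_n(\theta)&\sim\binom{2n}{n}^{-1}\frac{\sin(n+1)\theta}{2\cos\theta\,\sin n\theta}
 &&\text{as }\theta\uparrow\tfrac{\pi}{n+1},\ n\text{ fixed},
\end{align*}
and that $\ell_n(\theta)=0$ exactly when $\theta\geq\pi/(n+1)$. There are therefore two different scales. Arbitrarily ill-conditioned solutions first occur when $\|A\|-\frac12$ is about $\pi^2/(4n^2)$, but the bound $\frac12I$ is already lost when $\|A\|-\frac12$ is of order $n^{-4}$.

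Several classical ideas are used. The description of solutions by block tridiagonal quadratic forms goes back to \cite{amt}, and its conjugate version is in \cite[Section 4]{zcl}. The constant $\cos\frac\pi{n+1}$ and the associated sine vector are familiar from the inequality of Haagerup and de la Harpe \cite{hh}. Polynomials of small norm with prescribed zeros were studied by Hal\'asz, by Lachance, Saff and Varga \cite{lsv}, and by Totik and Varj\'u \cite{tv}. K\'os \cite{kos} applied such polynomials to exponential sums (see also \cite{erd}). What we add are two families of extremal coefficients, a link between these polynomials and $\lmin(X_+)$, and two estimates for antilinear maps. The latter avoid the doubling of the order in \cite{zcl}, which would give neither the right threshold nor the right exponent.

Section \ref{s2} formulates the problem and collects the lemmas. Lower bounds are proved in Section \ref{s3}, and the examples are constructed in Section \ref{s4}. The two are combined in Section \ref{s5}, and Section \ref{s6} concludes the paper. All quoted results are stated in Appendix A.

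\textbf{Notation}: The symbols $A^{\tp}$, $A^{*}$, $\overline A$, $\|A\|$ and $\rho(A)$ stand for the transpose, conjugate transpose, conjugate, spectral norm and spectral radius of $A$. Inequalities between Hermitian matrices refer to the semidefinite order, and $\lmin$ is the smallest eigenvalue. For $X>0$ we put $\|y\|_X^2=y^{*}Xy$. For a polynomial $q$ we put $\|q\|_\infty=\max_{|z|=1}|q(z)|$. Finally, $(x)_k=x(x+1)\cdots(x+k-1)$, $\im=\sqrt{-1}$, and $f\sim g$ means $f/g\to1$.

\section{Problem Formulation and Preliminary Results}\label{s2}

Throughout, $n\geq2$ and $A\in\C^{n\times n}$. We study the equation
\begin{equation}\label{eq}
X+A^{*}\overline X^{-1}A=I_n,
\end{equation}
and compare it with
\begin{equation}\label{std}
X+A^{*}X^{-1}A=I_n.
\end{equation}
We call $A$ \emph{solvable} if (\ref{eq}) has a positive definite solution, and then write $X_+$ for the maximal one. For $0<\theta<\pi/2$, define
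\[
a(\theta)=\frac1{2\cos\theta},\qquad
\ell_n(\theta)=\inf\{\lmin(X_+):A\text{ is solvable},\ \|A\|\leq a(\theta)\}.
\]
Thus $X_+\geq\ell_n(\theta)I_n$ is the best bound that can be deduced from $n$ and $\|A\|\leq a(\theta)$. The function $\ell_n$ is nonincreasing.

\begin{example}\label{ex}
For $0<s<1$, let
\[
X=\frac12\begin{bmatrix}1-s&0\\0&1+s\end{bmatrix},\qquad
M=\begin{bmatrix}1+s&-s\\s&1-s\end{bmatrix},\qquad A=XM.
\]
Then $X+M^{\tp}XM=I_2$, and both eigenvalues of $M$ equal $1$. Hence $X=X_+$ by Lemma \ref{A1}. A computation gives
\[
\|A\|=\tfrac12\big(s^2+\sqrt{1-s^2+s^4}\,\big)=\tfrac12+\tfrac14s^2+O(s^4).
\]
So an excess $\varepsilon$ of $\|A\|$ over $\frac12$ can lower $\lmin(X_+)$ by about $\sqrt\varepsilon$.
\end{example}

For $k\theta<\pi$ we set
\[
d_k=d_k(\theta)=\frac{\sin(k+1)\theta}{2\cos\theta\,\sin k\theta}
=\frac12(1+\tan\theta\cot k\theta).
\]
These numbers satisfy $d_1=1$ and $d_{k+1}=1-a(\theta)^2/d_k$. It follows that
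\begin{equation}\label{dk}
d_k>0\ \text{ if }(k+1)\theta<\pi,\qquad
d_k\geq\tfrac14\ \text{ if }(k+2)\theta\leq\pi,\qquad
d_k\geq\tfrac12\ \text{ if }k\theta\leq\tfrac\pi2 .
\end{equation}
The middle inequality holds because $d_{k+1}\geq0$ gives $d_k\geq a(\theta)^2$.

An additive map $T$ is \emph{antilinear} if $T(cx)=\overline c\,Tx$ for $c\in\C$. Its square is linear. By a \emph{relation of degree $N$} for a vector $x$ we mean an identity
\begin{equation}\label{rel}
\sum_{j=0}^Nc_jT^jx=0,\qquad c_j\in\C,\quad c_N=1,
\end{equation}
and we call $\sum_{j=0}^N|c_j|^2$ its \emph{cost}. The next two lemmas provide relations of small cost. The first is an antilinear version of the usual binomial bound for the coefficients of a characteristic polynomial.

\begin{lemma}\label{Lbin}
Let $T$ be an antilinear map on $\C^n$ with $\rho(T^2)\leq1$. Then every $x$ has a relation of degree $n$ and cost at most $\binom{2n}n$.
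\end{lemma}

\begin{proof}
We show that in any dimension $m\geq0$ there is a relation of degree $m$ with $|c_j|\leq\binom mj$. This suffices, since $\sum_j\binom nj^2=\binom{2n}n$. The case $m=0$ is trivial.

Let $m\geq1$. If $v$ is an eigenvector of $T^2$, then $\mathrm{span}\{v,Tv\}$ is invariant under $T$. Hence there is a minimal nonzero invariant subspace $V$ of dimension $r\in\{1,2\}$. By induction, applied to the quotient by $V$, we have
\[
y:=\sum_{j=0}^{m-r}c_j'T^jx\in V,\qquad c'_{m-r}=1,\quad|c_j'|\leq\binom{m-r}j .
\]
We claim that $y$ has a relation of degree $r$ with coefficients bounded by $\binom rj$. This is clear for $y=0$, so let $y\neq0$. If $r=1$, then $Ty=\lambda y$ and $T^2y=|\lambda|^2y$, whence $|\lambda|\leq1$. If $r=2$, then $y,Ty$ is a basis of $V$ by minimality. Write $T^2y=\beta Ty+\gamma y$. In this basis $T^2$ has the matrix
\[
\begin{bmatrix}\gamma&\overline\beta\gamma\\ \beta&|\beta|^2+\overline\gamma\end{bmatrix},
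\]
with determinant $|\gamma|^2$ and trace $|\beta|^2+2\operatorname{Re}\gamma$. Its eigenvalues lie in the closed unit disc, so $|\gamma|\leq1$ and $|\beta|\leq2$. This proves the claim.

Substitute the definition of $y$ into its relation. Moving $T$ past a scalar does not change the modulus of that scalar. The resulting coefficients are therefore bounded by those of $(1+t)^r(1+t)^{m-r}$.
\end{proof}

\begin{lemma}\label{Lroot}
Let $T$ be an antilinear map on $\C^n$, and let $q$ be a monic polynomial of degree $m$ that is divisible by the characteristic polynomial $\chi$ of $T^2$. Then every $x$ has a relation of degree $2m$ and cost at most
\[
\min\{\|q\|_\infty^2,\ 1+\|q\|_\infty\}.
\]
\end{lemma}

\begin{proof}
The relation $q(T^2)x=0$ has cost at most $\|q\|_\infty^2$ by Parseval's identity. For the second bound it suffices to prove that
\begin{equation}\label{dual}
|\varphi(T^{2m}x)|^2\leq\|q\|_\infty\sum_{j=0}^{2m-1}|\varphi(T^jx)|^2
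\end{equation}
for every linear functional $\varphi$. Indeed, (\ref{dual}) says that $(\varphi(T^jx))_{j<2m}\mapsto\varphi(T^{2m}x)$ is a well defined linear functional of norm at most $\|q\|_\infty^{1/2}$ on a subspace of $\C^{2m}$. A vector representing it gives the required coefficients.

In proving (\ref{dual}) we may assume that $T$ is invertible. Otherwise we approximate $T$ by invertible antilinear maps and keep the polynomial $q/\chi$ fixed. Put $y=T^{2m}x$, $R=T^{-2}$ and $g_j=\varphi(T^{-j}y)$ for all integers $j$. Let $B=[\,y\ \ Ty\,]$, and let $C$ be the $2\times n$ matrix whose rows are the linear functionals $\varphi$ and $v\mapsto\overline{\varphi(T^{-1}v)}$. Then
\[
CR^kB=\begin{bmatrix}g_{2k}&g_{2k-1}\\ \overline{g_{2k+1}}&\overline{g_{2k}}\end{bmatrix}.
\]
Set $E(s)=\sum_{k\geq1}g_{2k}s^k$ and $F(s)=\sum_{k\geq0}g_{2k+1}s^k$, and let a tilde denote conjugation of the coefficients. Near $s=0$ we have
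\[
W(s):=C(I_n-sR)^{-1}B-D=\begin{bmatrix}E&sF\\ \widetilde F&\widetilde E\end{bmatrix},
\qquad D=\begin{bmatrix}g_0&g_{-1}\\0&\overline{g_0}\end{bmatrix}.
\]
By the Schur determinant formula,
\[
\det(I_n-sR)\det W(s)=\det\begin{bmatrix}I_n-sR&B\\C&D\end{bmatrix}.
\]
Since $\det(I_n-sR)$ is a nonzero constant multiple of $\chi(s)$, the rational function $q\det W$ is a polynomial. Moreover, $\det W(s)\to|g_0|^2$ as $s\to\infty$. Therefore $|g_0|^2$ is the coefficient of $s^m$ in
\[
q\det W=q\,(E\widetilde E-sF\widetilde F).
\]
This coefficient is unchanged if all $g_j$ with $j>2m$ are replaced by zero. After this truncation, we express the coefficient as an integral over the unit circle and apply the Cauchy--Schwarz inequality to $E\widetilde E$ and $F\widetilde F$. The result is $|g_0|^2\leq\|q\|_\infty\sum_{j=1}^{2m}|g_j|^2$, which is (\ref{dual}).
\end{proof}

Suitable polynomials $q$ are supplied by the following lemma, which is proved in Appendix B.

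\begin{lemma}\label{Lpoly}
Let $\chi$ be a monic polynomial of degree $n$ with all zeros in $|z|\leq1$.
\begin{enumerate}
\item For every integer $k\geq1$, $\chi$ has a monic multiple $q$ of degree $nk$ with $\|q\|_\infty\leq e^{2n/k}$.
\item For all integers $k>n$ and $h\geq1$, $\chi$ has a monic multiple $q$ of degree $k+h$ with
\[
\log\|q\|_\infty\leq\Lambda(k,h):=k-\sqrt{k^2-n^2}+\frac{9(k+h)}h .
\]
\end{enumerate}
\end{lemma}

For the examples we need a polynomial that grows quickly to the left of a grid. The proof is in Appendix C.

\begin{lemma}\label{Lhahn}
Let $N\geq n+2$ be an integer, $t=n^2/N$ and $0<\gamma\leq\frac12$. There is a real polynomial $p$ of degree less than $n$ such that $\sum_{x=0}^{N-3}\binom{x+2}2p(x)^2=1$ and
\[
p(-1)^2\geq\frac{\gamma t^3}{128(1+t)^4}\exp\Big(\frac{(1-\gamma)^2t}{1+n/N}\Big),
\qquad
p(-y)^2\geq\frac{\gamma t^4y}{384}\quad(y\geq3).
\]
\end{lemma}

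\section{Lower Bounds for the Maximal Solution}\label{s3}

Let $A$ be solvable, let $X=X_+$, and define the antilinear map
\[
Ty=X^{-1}\overline A\,\overline y .
\]
Lemma \ref{A1} gives $\rho(T^2)\leq1$, and (\ref{eq}) gives $\|Ty\|_X^2=\|y\|^2-\|y\|_X^2$. Expanding the squares, we find that any vectors $y_0,\dots,y_N$ with $y_N=0$ satisfy
\begin{equation}\label{energy}
\|y_0\|_X^2+\sum_{j=0}^{N-1}\|y_{j+1}-Ty_j\|_X^2
=\sum_{j=0}^{N-1}\Big(\|y_j\|^2-2\operatorname{Re}\,y_{j+1}^{*}\overline A\,\overline{y_j}\Big).
\end{equation}
This identity converts relations into lower bounds.

\begin{lemma}\label{Llink}
Assume that $\|A\|\leq a(\theta)$ and $(N+1)\theta<\pi$. If every $x$ has a relation of degree $N$ and cost at most $K$, then $X_+\geq(d_N/K)I_n$.
\end{lemma}

\begin{proof}
Rewrite (\ref{rel}) as $\sum_jT^j(c_j'x)=0$, where $c_j'=c_j$ for even $j$ and $c_j'=\overline{c_j}$ for odd $j$. Put $y_0=x$ and $y_{j+1}=Ty_j+c'_{N-1-j}x$. Then $y_N=0$, and the left side of (\ref{energy}) is at most $K\|x\|_X^2$.

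With $r_j=\|y_j\|$ and $a=a(\theta)$, the right side is at least $\sum_j(r_j^2-2ar_jr_{j+1})$. For $1\leq k<N$ and real $r,r'$ we have
\[
r^2-2arr'+d_kr'^2\geq d_{k+1}r^2 .
\]
Using this to eliminate $r_{N-1},\dots,r_1$ in turn, we see that the right side of (\ref{energy}) is at least $d_N\|x\|^2$.
\end{proof}

\begin{theorem}\label{Tlow}
Assume that $A$ is solvable and $\|A\|\leq a(\theta)$.
\begin{enumerate}
\item If $\theta<\pi/(n+1)$, then $X_+\geq\binom{2n}n^{-1}d_n(\theta)I_n$.
\item If $\theta\leq\pi/(n+2)$, then $X_+\geq\frac12e^{-11n^2\theta}I_n$.
\item If the integers $k>n$ and $h\geq1$ satisfy $2(k+h+1)\theta\leq\pi$, then $X_+\geq\frac18e^{-\Lambda(k,h)}I_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Item 1.} Combine Lemmas \ref{Lbin} and \ref{Llink} with $N=n$.

\textit{Item 2.} If $\theta>\pi/(4n)$, then item 1, (\ref{dk}) and $\binom{2n}n\leq4^n/2$ give
\[
\lmin(X_+)\geq\tfrac12\,4^{-n}\geq\tfrac12e^{-2n^2\theta}.
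\]
If $\theta\leq\pi/(4n)$, let $k=\lfloor\pi/(4n\theta)\rfloor\geq\pi/(8n\theta)$. By Lemma \ref{Lroot} and item 1 of Lemma \ref{Lpoly}, there are relations of degree $N=2nk$ and cost at most $e^{4n/k}\leq e^{11n^2\theta}$. Since $N\theta\leq\pi/2$, we have $d_N\geq\frac12$, and Lemma \ref{Llink} applies.

\textit{Item 3.} By Lemma \ref{Lroot} and item 2 of Lemma \ref{Lpoly}, there are relations of degree $N=2(k+h)$ and cost at most $1+e^{\Lambda(k,h)}\leq2e^{\Lambda(k,h)}$. Now $d_N\geq\frac14$ by (\ref{dk}), and Lemma \ref{Llink} applies again.
\end{proof}

\section{Coefficients with Nearly Singular Maximal Solutions}\label{s4}

Our first family is obtained by compressing a large Jordan block to a space of sampled polynomials. As in Example \ref{ex}, all eigenvalues of $X_+^{-1}A$ equal $1$.

\begin{theorem}\label{Tup}
There is an absolute constant $c_0>0$ with the following property. For all integers $n\geq2$ and $N\geq n+2$ there is a real solvable $n\times n$ matrix $A$ with
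\[
\|A\|\leq a(\pi/N),\qquad\lmin(X_+)\leq\tfrac12e^{-c_0n^2/N}.
\]
These matrices also satisfy $\lmin(X_+)\leq e^{-(1-o(1))n^2/N}$ as $n^2/N\to\infty$ and $n/N\to0$.
\end{theorem}

\begin{proof}
Let $a=a(\pi/N)$ and $s_j=\sin(j\pi/N)$, so that $s_0=s_N=0$ and $a(s_{j-1}+s_{j+1})=s_j$. On the space of real polynomials of degree less than $n$, define
\[
(Mp)(x)=p(x-1),\qquad[p,q]=a\sum_{x=0}^{N-3}s_{x+1}s_{x+2}\,p(x)q(x).
\]
The form $[\cdot,\cdot]$ is positive definite, because it has $N-2\geq n$ positive weights. We equip the space with the inner product
\begin{equation}\label{ip}
\langle p,q\rangle=[p,q]+[Mp,Mq]=\sum_{x=-1}^{N-3}s_{x+2}^2\,p(x)q(x),
\end{equation}
and identify operators with their real matrices in an orthonormal basis. Define $X>0$ by $\langle Xp,q\rangle=[p,q]$, and put $A=XM$.

By (\ref{ip}), $X+M^{\tp}XM=I_n$, so $X$ solves (\ref{eq}). Since $M-I_n$ is nilpotent, $X=X_+$ by Lemma \ref{A1}. The Cauchy--Schwarz inequality gives
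\[
|\langle Ap,q\rangle|=a\,\Big|\sum_{x=0}^{N-3}s_{x+1}p(x-1)\cdot s_{x+2}q(x)\Big|
\leq a\,\langle p,p\rangle^{1/2}\langle q,q\rangle^{1/2},
\]
that is, $\|A\|\leq a$. It also follows from (\ref{ip}) that
\begin{equation}\label{sig}
\lmin(X_+)=\frac1{1+\sigma}\leq\frac1{2\sqrt\sigma},\qquad
\sigma=\max_{p\neq0}\frac{[Mp,Mp]}{[p,p]} .
\end{equation}

It remains to bound $\sigma$ from below. Let $t=n^2/N$, and take $p$ from Lemma \ref{Lhahn}. We have $s_j\leq\pi j/N$ for $j\geq0$, and $s_j\geq2j/N$ for $0\leq j\leq N/2$. Hence, for integers $k\geq1$ and $1\leq u\leq N/2-1$,
\begin{equation}\label{sk}
\sigma^k\geq\frac{[M^kp,M^kp]}{[p,p]}\geq\frac4{\pi^2}\sum_{x=0}^{u-1}\binom{x+2}2p(x-k)^2 .
\end{equation}
The choice $k=u=1$ yields
\begin{equation}\label{s1}
\sigma\geq\frac{\gamma t^3}{32\pi^2(1+t)^4}\exp\Big(\frac{(1-\gamma)^2t}{1+n/N}\Big).
\end{equation}
As $\gamma$ can be arbitrarily small, this proves the last assertion of the theorem.

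From now on let $\gamma=\frac12$. The exponent in (\ref{s1}) is at least $t/8$, so $\log\sigma\geq t/9$ whenever $t$ exceeds an absolute constant $t_0$. For $t\leq t_0$ we use $u=\lceil1/(4t)\rceil$. This is allowed because $1/(4t)\leq N/16\leq\lfloor N/2\rfloor-1$. Take $k=(R+1)u$ with an integer $R\geq3$. Then (\ref{sk}) and Lemma \ref{Lhahn} give
\[
\sigma^k\geq\frac4{\pi^2}\cdot\frac{u^3}6\cdot\frac{t^4Ru}{768}=\frac{R\,(ut)^4}{1152\pi^2}.
\]
Since $ut\geq\frac14$, an absolute choice of $R$ makes the right side at least $e$. Thus
\[
\log\sigma\geq\frac1{(R+1)u}\geq\frac{4t}{(R+1)(1+4t_0)} .
\]
In both cases $\log\sigma\geq2c_0t$ with an absolute $c_0>0$, and (\ref{sig}) completes the proof.
\end{proof}

Our second family consists of perturbations of the first row of a Jordan block. It shows that the constant $\binom{2n}n$ in Theorem \ref{Tlow} cannot be reduced for any $n$.

\begin{theorem}\label{Tedge}
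Fix $n\geq2$ and $0<K<\binom{2n}n$. For all $\theta<\pi/(n+1)$ sufficiently close to $\pi/(n+1)$, there is a real solvable $A$ with $\|A\|\leq a(\theta)$ and $\lmin(X_+)\leq d_n(\theta)/K$.
\end{theorem}

\begin{proof}
For $0<r<1$ and $|z|=1$, write
\[
|1-rz|^{2n}=\beta_0+2\operatorname{Re}\sum_{j=1}^n\beta_jz^j,\qquad
\beta_0=\sum_{j=0}^n\binom nj^2r^{2j},
\]
where the $\beta_j$ are real. Fix $r$ so that $\beta_0>K$. All limits below refer to $\theta\uparrow\pi/(n+1)$, so that $d_n\to0$.

Let $Je_j=e_{j+1}$ for $j<n$ and $Je_n=0$, where $e_1,\dots,e_n$ is the standard basis. With $a=a(\theta)$, define
\[
v_j=\frac{\sin(n+1-j)\theta}{\sin n\theta},\qquad
b_j=-\frac{d_n\beta_j}{\beta_0v_j}\quad(1\leq j\leq n),\qquad
A=aJ+e_1b^{\tp}.
\]
The $v_j$ have positive limits, so $b=O(d_n)$. Since $A^{\tp}A=a^2J^{\tp}J+bb^{\tp}$,
\begin{equation}\label{nrm}
\|A\|\leq a(\theta)+O(d_n^2).
\end{equation}

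For $|z|=1$, let $\Psi(z)=I_n-zA-\overline zA^{\tp}$ and $v(z)=\sum_jv_jz^{j-1}e_j$. The recurrence for the sines gives $(I_n-azJ-a\overline zJ^{\tp})v=d_ne_1$. Hence
\begin{equation}\label{psi}
v^{*}\Psi v=\frac{d_n}{\beta_0}|1-rz|^{2n},\qquad
e_j^{\tp}\Psi v=-\overline zb_j\quad(j\geq2).
\end{equation}
Consider the Hermitian form $\Psi(z)$ in the basis $v,e_2,\dots,e_n$. Its first diagonal entry is at least $d_n(1-r)^{2n}/\beta_0$, and the rest of its first column is $O(d_n)$. Its trailing block has smallest eigenvalue $1-\cos(\pi/n)/\cos\theta$, which has a positive limit. A Schur complement shows that $\Psi(z)>0$ on the whole unit circle once $d_n$ is small. By Lemma \ref{A2}, (\ref{std}) then has a real positive definite solution, so $A$ is solvable.

Let $y_j$ be the Taylor coefficients of $y(z)=v(z)/(1-rz)^n$. They are real, they decay geometrically, and $y_0=e_1$. We apply (\ref{energy}) to truncations of this sequence and pass to the limit. Parseval's identity and (\ref{psi}) give
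\[
e_1^{\tp}X_+e_1\leq\frac1{2\pi}\int_{|z|=1}y(z)^{*}\Psi(z)y(z)\,|dz|=\frac{d_n(\theta)}{\beta_0}.
\]

Finally, we remove the error term in (\ref{nrm}). Given $\theta=\pi/(n+1)-\eta$, carry out the construction at $\theta'=\theta-\eta^{3/2}$. For small $\eta$ we obtain $\|A\|\leq a(\theta')+O(\eta^2)\leq a(\theta)$. As $d_n(\theta')/d_n(\theta)\to1$ and $\beta_0>K$, the theorem follows.
\end{proof}

\section{The Best Possible Bound}\label{s5}

We can now state the main result.

\begin{theorem}\label{Tmain}
The following statements hold for $n\geq2$.
\begin{enumerate}
\item There is an absolute constant $c>0$ such that, for $0<\theta\leq\pi/(n+2)$,
\[
\tfrac12e^{-11n^2\theta}\leq\ell_n(\theta)\leq\tfrac12e^{-cn^2\theta}.
\]
\item If $n^2\theta\to\infty$ and $n\theta\to0$, then $-\log\ell_n(\theta)\sim n^2\theta/\pi$.
\item We have $\ell_n(\theta)>0$ if and only if $\theta<\pi/(n+1)$. For fixed $n$,
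\[
\ell_n(\theta)\sim\binom{2n}n^{-1}d_n(\theta)\qquad\text{as }\theta\uparrow\frac\pi{n+1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds for $\ell_n(\theta)$ in items 1 and 2 follow from Theorem \ref{Tup} with $N=\lceil\pi/\theta\rceil\leq2\pi/\theta$. The lower bound in item 1 is item 2 of Theorem \ref{Tlow}.

For the lower bound in item 2, put
\[
\tau=n^2\theta,\qquad m=\Big\lfloor\frac\pi{2\theta}\Big\rfloor-1,\qquad
h=\Big\lceil\frac m{\sqrt\tau}\Big\rceil,\qquad k=m-h .
\]
Then $k\sim m\sim\pi/(2\theta)$ and $n/k\to0$. Therefore
\begin{equation}\label{Lam}
\Lambda(k,h)\leq(1+o(1))\frac{n^2}{2m}+9\sqrt\tau ,
\end{equation}
and the right side is $(1+o(1))\tau/\pi$. Now apply item 3 of Theorem \ref{Tlow}.

In item 3, positivity and the asymptotic formula follow from item 1 of Theorem \ref{Tlow} and from Theorem \ref{Tedge}. In particular, $\ell_n(\theta)\to0$ as $\theta\uparrow\pi/(n+1)$. By monotonicity, $\ell_n(\theta)=0$ for $\theta\geq\pi/(n+1)$.
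\end{proof}

If $a(\theta)=\frac12+\varepsilon$, then $\tan^2\theta=4\varepsilon(1+\varepsilon)$, so $\theta\sim2\sqrt\varepsilon$ as $\varepsilon\to0$. Theorem \ref{Tmain} and the monotonicity of $\ell_n$ give the following.

\begin{corollary}
Let $\varepsilon_n>0$, and let $L_n$ be the infimum of $\lmin(X_+)$ over the solvable $n\times n$ matrices with $\|A\|\leq\frac12+\varepsilon_n$. As $n\to\infty$:
\begin{enumerate}
\item $L_n\to\frac12$ if and only if $n^4\varepsilon_n\to0$.
\item $\liminf L_n>0$ if and only if $n^4\varepsilon_n$ is bounded.
\item If $n^4\varepsilon_n\to\infty$ and $n^2\varepsilon_n\to0$, then $L_n=\exp\big(-(\frac2\pi+o(1))\,n^2\sqrt{\varepsilon_n}\big)$.
\end{enumerate}
\end{corollary}

The results carry over to the equation without conjugation.

\begin{corollary}\label{Cstd}
Theorem \ref{Tmain} remains true if $\ell_n$ is defined by (\ref{std}) instead of (\ref{eq}). For both equations it also remains true if $A$ is restricted to real matrices.
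\end{corollary}

\begin{proof}
The matrices in Theorems \ref{Tup} and \ref{Tedge} are real, and their proofs show that (\ref{std}) has a positive definite solution. The maximal solution of (\ref{std}) is real by Lemma \ref{A2}. Hence it solves (\ref{eq}) and is at most $X_+$. So all upper bounds carry over.

For the lower bounds, let $X$ be the maximal solution of (\ref{std}), and use the linear map $T=X^{-1}A$, which has $\rho(T)\leq1$. Identity (\ref{energy}) holds with $Ay_j$ in place of $\overline A\,\overline{y_j}$, and Lemma \ref{Llink} follows as before, with $c_j'=c_j$. A monic multiple $q$ of degree $m$ of the characteristic polynomial of $T$ gives the relation $q(T)x=0$, of degree $m$ and cost at most $\|q\|_\infty^2$. The characteristic polynomial itself gives cost at most $\binom{2n}n$.

Items 1 and 2 of Theorem \ref{Tlow} now follow as before, with $N=nk$ in place of $2nk$. For item 2 of Theorem \ref{Tmain}, take $m=\lfloor\pi/\theta\rfloor-2$ and define $h$ and $k$ from $m$ as above. Then $X\geq\frac14e^{-2\Lambda(k,h)}I_n$, and (\ref{Lam}) gives $2\Lambda(k,h)\leq(1+o(1))n^2\theta/\pi$.
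\end{proof}

\begin{remark}
One could instead apply Corollary \ref{Cstd} to the real equation of order $2n$ from \cite{zcl}. This would give a positive bound for (\ref{eq}) only when $\theta<\pi/(2n+1)$, and an exponent four times too large. Using only the relation $q(T^2)x=0$ in Lemma \ref{Lroot} would give an exponent twice too large. The bound $1+\|q\|_\infty$ in that lemma removes this last factor.
\end{remark}

\section{Conclusion}\label{s6}

We have examined the maximal solution of $X+A^{*}\overline X^{-1}A=I$ beyond the sufficient condition $\|A\|\leq\frac12$. For solvable equations of order $n\geq2$, an upper bound on $\|A\|$ implies a positive lower bound on $X_+$ exactly when it is less than $\frac12\sec\frac\pi{n+1}$. The best lower bound has been found asymptotically at this threshold. The quantity $\log\frac1{2\ell_n(\theta)}$ has been found up to absolute factors for $\theta\leq\pi/(n+2)$, and with its exact leading constant for $n^{-2}\ll\theta\ll n^{-1}$. We have not determined that constant when $n^2\theta$ stays bounded or when $n\theta$ tends to a limit in $(0,\pi)$.

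\section*{Appendix}

\subsection*{A: Known Results}

\begin{lemma}[{\cite[Theorems 1 and 2, Lemma 4]{zcl}}]\label{A1}
If (\ref{eq}) has a positive definite solution, then it has a maximal one. The maximal solution is the only positive definite solution $X$ with $\rho(X^{-1}\overline A\,\overline X^{-1}A)\leq1$.
\end{lemma}

\begin{lemma}[\cite{err}]\label{A2}
If $I_n-zA-\overline zA^{*}>0$ for all $|z|=1$, then (\ref{std}) has a positive definite solution. Whenever (\ref{std}) has a positive definite solution, it has a maximal one $X$. This solution satisfies $\rho(X^{-1}A)\leq1$, and it is real if $A$ is real.
\end{lemma}

\begin{lemma}[{Hal\'asz; see \cite{lsv} and \cite[Section 1]{erd}}]\label{A3}
For every $k\geq1$ there is a polynomial $P_k$ of degree at most $k$ with $P_k(0)=1$, $P_k(1)=0$ and $\|P_k\|_\infty\leq e^{2/k}$.
\end{lemma}

\begin{lemma}[{\cite[Section 9.5]{kls}}]\label{A4}
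For $0\leq m\leq L$, the Hahn polynomials with parameters $(2,0)$,
\[
Q_m(x)=\sum_{k=0}^m\frac{(-m)_k(m+3)_k(-x)_k}{(3)_k(-L)_k\,k!},
\]
are orthogonal on $\{0,\dots,L\}$ with respect to the weight $\binom{x+2}2$. Their squared norms are
\[
h_m=\frac{2\,(L+m+3)!\,(L-m)!}{(2m+3)(m+1)^2(m+2)^2\,(L!)^2}.
\]
\end{lemma}

\subsection*{B: Proof of Lemma \ref{Lpoly}}

Let $\lambda_1,\dots,\lambda_n$ be the zeros of $\chi$.

\textit{Item 1.} Take $q(z)=\prod_{j=1}^nz^kP_k(\lambda_j/z)$, with $P_k$ from Lemma \ref{A3}. The $j$th factor is a monic polynomial of degree $k$ that vanishes at $\lambda_j$. By the maximum principle, its norm is at most $e^{2/k}$.

\textit{Item 2.} We average rotations of the extremal measure for a single multiple zero (the problem treated in \cite{lsv}), and then use the standard discretization by centres of mass (see \cite{totik}). For a measure $\nu$ on the unit circle, write $U^\nu(z)=\int\log|z-\zeta|\,d\nu(\zeta)$.

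Put $\alpha=n/k<1$. On the unit disc define, with the principal root,
\[
H(z)=\big(1-\alpha^2+\alpha^2w^2\big)^{1/2},\qquad w=\frac{1+z}{1-z}.
\]
Then $H(0)=1$, and $H-\alpha w$ extends continuously to the closed disc. On the circle $w$ is imaginary, so $0\leq\operatorname{Re}H\leq1$ there. Consequently
\[
H(z)=\int\frac{\zeta+z}{\zeta-z}\,d\omega(\zeta),\qquad\omega=\alpha\delta_1+\omega_0,
\]
where $\omega_0$ has mass $1-\alpha$ and density between $0$ and $1$. Here and below, densities refer to normalized arc length.

In the disc, $U^\omega$ is the real part of the analytic function $f$ with $f(0)=0$ and $zf'(z)=\frac12(1-H(z))$. Hence
\[
\frac d{dt}U^\omega(e^{\im t})=\tfrac12\operatorname{Im}H(e^{\im t})\geq0\qquad(0<t<\pi).
\]
By symmetry, the maximum of $U^\omega$ on the circle is attained at $-1$. Convexity gives $1-\sqrt{1-\alpha^2s}\leq s(1-\sqrt{1-\alpha^2})$ for $0\leq s\leq1$, and so
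\[
U^\omega(-1)=\frac12\int_0^1\bigg(1-\sqrt{1-\frac{4\alpha^2r}{(1+r)^2}}\,\bigg)\frac{dr}r\leq1-\sqrt{1-\alpha^2}.
\]

Let $\mu$ be the average of the Poisson measures of $\lambda_1,\dots,\lambda_n$, where a point on the circle contributes its point mass. Then $nU^\mu=\log|\chi|$ on the circle. Put $m=k+h$. Let $\nu$ be $k$ times the convolution $\omega_0*\mu$ on the circle, plus $h$ times normalized arc length. Then $\nu$ has mass $m-n$ and density between $h$ and $m$. For $|z|=1$,
\begin{equation}\label{pot}
\log|\chi(z)|+U^\nu(z)=k\int U^\omega(z\overline\zeta)\,d\mu(\zeta)\leq k-\sqrt{k^2-n^2}.
\end{equation}

Regard $\nu$ as a measure on $[0,2\pi]$, and split this interval into $m-n$ intervals $I_j$ of mass one. Each has length at most $l=2\pi/h$. Let $t_j=\int_{I_j}t\,d\nu$, and define
\[
q(z)=\chi(z)\prod_j(z-e^{\im t_j}).
\]
Fix $z$ on the circle with $q(z)\neq0$. Put $\phi(t)=\log|z-e^{\im t}|$, and let $D(t)$ be the arc distance from $z$ to $e^{\im t}$. Then $|z-e^{\im t}|\geq2D(t)/\pi$ and $|\phi''(t)|\leq\pi^2/(4D(t)^2)$. In view of (\ref{pot}), it suffices to show that the errors $\eta_j=\phi(t_j)-\int_{I_j}\phi\,d\nu$ sum to at most $9m/h$.

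Suppose first that $D\geq l$ on $I_j$. Then $D\leq2\min_{I_j}D$ on $I_j$. We expand $\phi$ at $t_j$. The linear term integrates to zero, and the variance of $\nu$ on $I_j$ is at most $|I_j|^2/4$. Hence
\[
\eta_j\leq\frac{|I_j|^2}8\cdot\frac{\pi^2}{4\min_{I_j}D^2}\leq\frac{\pi^2l}8\int_{I_j}\frac{dt}{D(t)^2}.
\]
These errors sum to at most $\pi^2/4<3m/h$.

The remaining intervals lie in the set where $D\leq2l$. For $t\in I_j$ we have $|z-e^{\im t_j}|\leq|z-e^{\im t}|+l$, so $\phi(t_j)-\phi(t)\leq\log(1+2l/D(t))$. Their errors therefore sum to at most
\[
\frac m{2\pi}\cdot2\int_0^{2l}\log\Big(1+\frac{2l}u\Big)du=\frac{8m\log2}h<\frac{6m}h .
\]
This proves the lemma. \qed

\subsection*{C: Proof of Lemma \ref{Lhahn}}

We use Lemma \ref{A4} with $L=N-3\geq n-1$. Let $m$ range over the set $\mathcal M$ of integers with $\lfloor(1-\gamma)n\rfloor\leq m\leq n-1$. Then $|\mathcal M|\geq\gamma n$ and $m\geq1$, and hence
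\[
m(m+3)\geq(m+1)^2\geq(1-\gamma)^2n^2\geq n^2/4 .
\]
For $y>0$ we have
\[
Q_m(-y)=\sum_{k=0}^mb_k\frac{(y)_k}{(3)_k},\qquad b_k=\frac{(-m)_k(m+3)_k}{(-L)_k\,k!}>0 .
\]
Two applications of the Chu--Vandermonde identity give
\[
G_m:=\sum_kb_k=\prod_{j=1}^m\Big(1-\frac{m+3}{N+j}\Big)^{-1},\qquad
\sum_kkb_k=\frac{m(m+3)}{N+1}\,G_m\leq2tG_m .
\]
It follows that
\begin{align*}
G_m&\geq\exp\Big(\frac{m(m+3)}{N+m}\Big)\geq\exp\Big(\frac{(1-\gamma)^2t}{1+n/N}\Big),\\
h_m&=\frac{2N(N-1)(N-2)\,G_m}{(2m+3)(m+1)^2(m+2)^2}\leq\frac{32N^3}{n^5}\,G_m .
\end{align*}
Since $(1)_k/(3)_k\geq2/(k+2)^2$, Jensen's inequality yields
\[
Q_m(-1)\geq\frac{G_m}{2(1+t)^2}.
\]
For $y\geq3$ we have both $Q_m(-y)\geq G_m$ and $Q_m(-y)\geq b_1y/3\geq ty/12$. Thus
\[
Q_m(-y)^2\geq G_m\,ty/12 .
\]
Now put $p=|\mathcal M|^{-1/2}\sum_{m\in\mathcal M}Q_m/\sqrt{h_m}$. It is normalized as required, by orthogonality. All its terms are positive on the negative axis, so for $y>0$,
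\[
p(-y)^2\geq\gamma n\min_{m\in\mathcal M}\frac{Q_m(-y)^2}{h_m}
\geq\frac{\gamma t^3}{32}\min_{m\in\mathcal M}\frac{Q_m(-y)^2}{G_m}.
\]
Inserting the estimates above gives both inequalities of the lemma. \qed

\end{document}
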